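# Sharp error bounds for Neumann trial states in the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the topology optimization approach of Hintermüller and Laurain to the obstacle problem, a trial active set is judged by solving a Neumann problem on its complement and measuring a complementarity residual in $L^2$. We ask what a small residual certifies when the geometry of the trial set is not controlled. In $L^p$, $p<\infty$, the residual can tend to zero while the states approach a wrong limit. In contrast, a small maximum norm $\delta$ of the residual bounds the uniform error, in every dimension $d\ge2$ and with constants independent of the trial set. The error is $O(\sqrt\delta)$ for bounded loads and $C^{1,1}$ obstacles. It is $O(\delta\log(1/\delta))$ if the effective load is Lipschitz and positive near the contact set, with no assumption on the free boundary. It is $O(\delta)$ if the contact set is Lipschitz and the solution detaches quadratically. The first rate is optimal in every dimension. The logarithm is necessary in the plane, even for fixed data of any finite smoothness.

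**Keywords** A posteriori error bound · Free boundary · Linear complementarity problem · Neumann problem · Obstacle problem · Shape and topology optimization

## 1 Introduction

The obstacle problem is the model linear complementarity problem in function space. Given a load $f$ and an obstacle $\psi$ on a bounded domain $\Omega$, one seeks $y\in H_0^1(\Omega)$ and a multiplier $\lambda$ with

$$-\Delta y+\lambda=f,\qquad y\le\psi,\qquad\lambda\ge0,\qquad\lambda(y-\psi)=0.\tag{1.1}$$

The solution $y^*$ has the active (or contact) set $\mathcal A^*=\{y^*=\psi\}$ and the inactive set $\mathcal I^*=\Omega\setminus\mathcal A^*$. On the free boundary $\Gamma^*=\partial\mathcal A^*$ it matches both the value and the gradient of the obstacle.

Hintermüller and Laurain [7] use this overdetermination to make the active set the unknown. In the topological phase of their method, a trial set $\mathcal A$ carries only the Neumann condition $\partial_nu=\partial_n\psi$. The remaining requirements are collected in a least squares functional $J$. Under regularity assumptions on the sets, they prove that $J=0$ characterizes the solution [7, Theorem 1].

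A computation, however, ends with a nonzero residual, and repeated insertion of holes gives no control over the geometry of the final set. This leads to the question studied here.

*Does a small residual force a small error, uniformly over all trial sets, and at what rate?*

The Neumann condition makes the question delicate. The complement of a trial set may contain thin walls, narrow necks and nearly closed cavities. Hence there are no uniform Poincaré, trace or Harnack inequalities on it.

We show that the answer is negative for $J$ and for all its $L^p$ analogues with $p<\infty$. It is positive for the maximum norm $\delta$ of the same residual, which requires no additional solve. With the effective load $g=f+\Delta\psi$, the rates for small $\delta$ are as follows.

| Assumption on the data | Uniform error | Optimality |
|---|---|---|
| $f\in L^\infty$, $\psi\in C^{1,1}$, $\psi>0$ on $\partial\Omega$ (standing) | $O(\sqrt\delta)$ | every $d\ge2$ |
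| $g$ Lipschitz and positive near $\mathcal A^*$ | $O(\delta\log(1/\delta))$ | $d=2$ |
| $\mathcal A^*$ Lipschitz, quadratic detachment | $O(\delta)$ | two-sided if $\Omega\setminus\mathcal A$ is connected |

In the second case the active set is also located up to measure $O(\sqrt\delta)$. The logarithm has a concrete cause. A row of asymmetric holes of size $\sqrt\delta$ can carry a flux of order $\delta$ along a singular free boundary without raising the residual above order $\delta$. Where the row ends, this flux creates a logarithmic potential.

Let us relate these results to earlier work. Eppler and Harbrecht [5] showed, by means of the shape Hessian, that tracking Dirichlet data in $L^2$ on a smooth free boundary is ill-posed. The closest stability results we know for a Neumann state with almost correct Dirichlet values concern the reverse Serrin problem of Magnanini, Molinarolo and Poggesi [9]. They use the tangential gradient of the mismatch as well as its oscillation, and their constants depend on interior and exterior sphere radii. For our problem neither is needed. Error identities from convex duality [12] apply to general approximations of (1.1), but involve the mismatch of gradients. The pointwise estimators of Nochetto, Siebert and Veeser [10] concern finite element solutions. From [10] we take the idea of building barriers from a potential of the residual. We also use De Giorgi's iteration [3] and Caffarelli's measure estimate near a free boundary [2].

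The new steps are a growth estimate that holds up to arbitrary Neumann holes on which the mismatch is small, a scale-by-scale bound for the volume of the layer where the trial state is near the obstacle, and the example that produces the logarithm.

Section 2 states the results and treats the integral norms. Section 3 proves the error bounds, and Sect. 4 shows that they are sharp. Two technical proofs are placed in the appendices.

## 2 Residuals and error bounds

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Sigma$. We assume $f\in L^\infty(\Omega)$, $\psi\in C^{1,1}(\bar\Omega)$ and $\psi_0:=\min_\Sigma\psi>0$. By the classical theory [8], the gap $w^*=\psi-y^*$ belongs to $C(\bar\Omega)\cap W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$, and

$$w^*\ge0,\qquad\Delta w^*=g\chi_{\mathcal I^*},\qquad g\ge0\ \text{ a.e. on }\mathcal A^*.\tag{2.1}$$

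Standard facts on linear elliptic equations are used as in [6].

### 2.1 Main results

A set $\mathcal A\subset\Omega$ is *admissible* if it is compact, is the closure of a possibly empty open set with Lipschitz boundary, and $g\ge0$ a.e. on $\mathcal A$. The sign condition is the constraint imposed in [7]. No bound is placed on the Lipschitz character or on the number of components.

Put $\mathcal I=\Omega\setminus\mathcal A$. The components of $\mathcal I$ whose closures miss $\Sigma$ are called *islands*. Let $b$ equal the mean value of $g$ on each island, and let $b=0$ elsewhere. Following [7], the trial state $u\in H^1(\mathcal I)\cap C(\bar{\mathcal I})$ solves

$$-\Delta u=f-b\ \text{ in }\mathcal I,\qquad u=0\ \text{ on }\Sigma,\qquad\partial_nu=\partial_n\psi\ \text{ on }\partial\mathcal A.\tag{2.2}$$

On each island $u$ contains a free constant. Our upper bounds hold for every choice of these constants. In the examples we normalize by $\max(u-\psi)=0$ on each island, as in [7, Sect. 3.2.1].

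Let $v-\psi$ be the harmonic extension of $u-\psi$ from $\partial\mathcal A$ to $\mathcal A$, and define

$$R_p(\mathcal A)=\|(u-\psi)^+\|_{L^p(\mathcal I)}+\|(\psi-v)^+\|_{L^p(\mathcal A)}+\|b\|_{L^p(\mathcal I)},\qquad1\le p\le\infty.$$

The functional $J$ of [7] is a weighted sum of the squares of these three terms for $p=2$. Thus $J$ is comparable to $R_2^2$. The approximate solution and its error are

$$y_{\mathcal A}=u\chi_{\mathcal I}+\psi\chi_{\mathcal A},\qquad E(\mathcal A)=\|y_{\mathcal A}-y^*\|_{L^\infty(\Omega)}.$$

Using $v$ instead of $\psi$ on $\mathcal A$ changes the error by at most $R_\infty(\mathcal A)$.

We consider two additional hypotheses on the data.

**(H1)** $g$ is Lipschitz continuous and positive in a neighborhood of $\mathcal A^*$.

**(H2)** $\mathcal A^*$ is the closure of a nonempty open set with Lipschitz boundary, and $w^*\ge c\operatorname{dist}(\cdot,\mathcal A^*)^2$ in $\Omega$ for some $c>0$.

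Hypothesis (H1) permits singular free boundaries, and (H2) covers regular ones. Indeed, suppose that (H1) holds and that $\mathcal A^*\neq\emptyset$ has positive density at each point of $\Gamma^*$. Then $\Gamma^*$ is $C^1$, and $w^*$ is $C^2$ up to $\Gamma^*$ from the inactive side [1]. Hence $D^2w^*=g\,n\otimes n$ there, which gives (H2).

**Theorem 1** (Error bounds) *There are $C,\delta_0>0$, depending only on $\Omega$, $f$ and $\psi$, such that the following holds for every $0<\delta\le\delta_0$ and every admissible $\mathcal A$ with $R_\infty(\mathcal A)\le\delta$.*

(i) $E(\mathcal A)\le C\sqrt\delta$.

(ii) *Under* (H1), $E(\mathcal A)\le C\delta\log(1/\delta)$ *and* $|\mathcal A\triangle\mathcal A^*|\le C\sqrt\delta$.

(iii) *Under* (H2), $E(\mathcal A)\le C\delta$.

Conversely, $u-\psi\le E(\mathcal A)$ in $\mathcal I$, and $\psi-u=(\psi-y^*)+(y^*-u)\le2E(\mathcal A)$ on $\partial\mathcal A$. For sets without islands the maximum principle therefore gives $R_\infty(\mathcal A)\le3E(\mathcal A)$. For such sets, a small residual is equivalent to the error under (H2).

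**Theorem 2** (Sharpness)

(a) *For every $\Omega$ and every positive function $\omega(\delta)=o(\sqrt\delta)$, there are fixed data and admissible sets $\mathcal A_n$ with $0<\delta_n:=R_\infty(\mathcal A_n)\to0$ and $E(\mathcal A_n)/\omega(\delta_n)\to\infty$.*

(b) *Let $\Omega=B_3(0)\subset\mathbb R^2$ and $f=0$. For every integer $\nu\ge5$ there is a fixed $\psi\in C^\nu(\bar\Omega)$ with $g\ge\frac12$, and there are admissible sets $\mathcal A_n$ without islands, such that $0<\delta_n:=R_\infty(\mathcal A_n)\to0$ and*
$$E(\mathcal A_n)\ge c\,\delta_n\log(1/\delta_n)$$
*for some $c>0$. With $\psi\in C^\infty(\bar\Omega)$ one can still have $E(\mathcal A_n)/\delta_n\to\infty$.*

### 2.2 Failure of the integral norms

A thin wall has little volume but a large effect on a Neumann problem.

**Example 1** Use elliptic coordinates $x_1+ix_2=\cosh(\xi+i\theta)$, and let $\Omega=\{\xi<1\}$, $f=0$ and $\psi=3+x_2$. Then $y^*=0$. For the ellipses $\mathcal A_s=\{\xi\le s\}$ one finds

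$$u=-\frac{\cosh s}{\cosh(1-s)}\,\sinh(1-\xi)\sin\theta .$$

Here $u\le\psi$, $b=0$, and $v$ is uniformly bounded. So $R_p(\mathcal A_s)=O(s^{1/p})$ for $p<\infty$, although $u$ has a nonzero limit as $s\to0$.

Islands can also hide an active set that is much too large.

**Proposition 1** *Let $\mathcal A$ be admissible and without islands, and assume $u\le\psi$ in $\mathcal I$. Then there are admissible $\mathcal A_\varepsilon\subset\mathcal A$ such that, as $\varepsilon\to0$, we have $y_{\mathcal A_\varepsilon}\to y_{\mathcal A}$ uniformly and $R_p(\mathcal A_\varepsilon)\to0$ for every $p<\infty$.*

*Proof* Take a grid of closed cubes of side $\varepsilon$. From each cube contained in $\operatorname{int}\mathcal A$ remove the concentric open ball of volume $\varepsilon^{d+1}$. The state on $\mathcal I$ is unchanged. On each new island, scaling gives $0\le\psi-u\le C\varepsilon^2$. This proves uniform convergence. The first term of $R_p$ is zero, and the third is $O(\varepsilon^{1/p})$.

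Extend $\phi_\varepsilon=(\psi-v_\varepsilon-C\varepsilon^2)^+$ by zero to the balls. These functions are subharmonic and uniformly bounded in $\operatorname{int}\mathcal A$, hence bounded in $H^1_{\rm loc}$. In each perforated cube $Q$, the function $\phi_\varepsilon$ vanishes on a volume fraction $\varepsilon$. Poincaré's inequality gives $\int_Q\phi_\varepsilon^2\le C\varepsilon\int_Q|\nabla\phi_\varepsilon|^2$. Thus $\phi_\varepsilon\to0$ in $L^2_{\rm loc}$, and by boundedness in $L^p(\mathcal A)$. □

For instance, let $\Omega=B_1(0)$ and $\psi=1$, and let $f$ be a positive constant. The state for $\mathcal A=\bar B_a(0)$ is $O((1-a)^2)$ as $a\to1$, so Proposition 1 applies for $a$ near $1$. Thus $J$ has minimizing sequences whose active sets fill $\Omega$ in measure.

## 3 Proof of the error bounds

Constants $C$ depend only on the data, and $\delta_0$ is decreased finitely many times. Put $w=\psi-u$, $\rho=\sqrt\delta$ and $G=\|g\|_\infty+1$. The weak form of (2.2) is

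$$\int_{\mathcal I}\nabla w\cdot\nabla\phi+(g-b)\phi=0\qquad\text{for all }\phi\in H^1(\mathcal I)\text{ with }\phi|_\Sigma=0.\tag{3.1}$$

The assumption $R_\infty(\mathcal A)\le\delta$ enters only through

$$w\ge-\delta\ \text{ in }\mathcal I,\qquad w\le\delta\ \text{ on }\partial\mathcal A,\qquad|b|\le\delta.\tag{3.2}$$

We often use the following form of the maximum principle. If $D\subset\Omega$ is open, $\phi\in C(\bar D)$ and $\Delta\phi\ge-\delta$ in $D$, then $\phi\le\max_{\partial D}\phi+C\delta$.

### 3.1 Splitting the flux

Let $\delta\le k\le\psi_0$ and $\eta\in C_c^\infty(\mathbb R^d)$. Test (3.1) with $\eta^2(k-w)^+$. Since $k-w\le2k$, Young's inequality gives

$$\int_{\mathcal I\cap\{w<k\}}\eta^2|\nabla w|^2\le\int_{\mathcal I\cap\{w<k\}}\big(16k^2|\nabla\eta|^2+4Gk\,\eta^2\big).\tag{3.3}$$

The truncation $\max(w,\delta)$ extends across $\mathcal A$ by a constant. We can therefore combine (3.3) with the Sobolev inequality of the whole space, whatever the shape of $\mathcal A$. This yields the following lemma, proved in Appendix A.

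**Lemma 1** *There are $r_0>0$, $0<\delta_1<\min(1,\psi_0)$ and $C_0\ge1$, depending only on the data, with the following property. Suppose that (3.1) and (3.2) hold with $0<\delta\le\delta_1$, and let $L=\mathcal A\cup\{x\in\mathcal I:w(x)\le\delta\}$. Then*

$$\operatorname{dist}(L,\Sigma)\ge r_0,\qquad w\le C_0\big(\delta+\operatorname{dist}(\cdot,L)^2\big)\ \text{ in }\mathcal I.$$

Now fix $k=3C_0\delta$. Choose a smooth convex function $T$ with $T=0$ on $(-\infty,k]$, $T'=1$ on $[2k,\infty)$ and $T''\le2/k$. Define

$$W=T(w),\qquad F=(1-T'(w))\nabla w,\qquad S=\{x\in\mathcal I:w(x)<2k\},$$

and extend $W$ by zero to $\mathcal A$ and $F$ by zero to $\mathbb R^d\setminus\mathcal I$. The function $W$ vanishes near $\mathcal A$, and

$$0\le W\le w^+\chi_{\mathcal I},\qquad|W-w\chi_{\mathcal I}|\le2k.$$

The field $F$ vanishes outside $S$. Since (3.2) persists when $\delta$ is replaced by $2k$, Lemma 1 gives $\operatorname{dist}(S,\Sigma)\ge r_0$. From $\nabla W+F=\chi_{\mathcal I}\nabla w$ and (3.1) we obtain

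$$\Delta W+\operatorname{div}F=(g-b)\chi_{\mathcal I}\quad\text{in }\Omega.\tag{3.4}$$

The size of the layer $S$ is measured by

$$\mu(r)=\sup_{x\in\mathbb R^d}|S\cap B_r(x)|,\qquad\Pi(s)=\sum_{\substack{r=2^j\rho\le4s\\ j\ge0}}r^{1-d}\mu(r).$$

Clearly $\mu(2r)\le C\mu(r)$, $\mu(r)\le Cr^d$ and $\Pi(s)\le Cs$. On any ball of radius $r\ge\rho$, inequality (3.3) at level $2k$ gives

$$\int_{B_r}|F|^2\le\int_{S\cap B_r}|\nabla w|^2\le C\delta\mu(r),\qquad\int_{B_r}|F|\le C\rho\,\mu(r).\tag{3.5}$$

**Lemma 2** *On every ball $B_s$ with $s\ge\rho$ there is $N\in C(\bar B_s)$ with $\Delta N=\operatorname{div}F$ and $|N|\le C\delta+C\rho\,\Pi(s)$.*

*Proof* We first show that $|\operatorname{div}F|\le C$. In $\mathcal I$ we have $\Delta W=T'(w)(g-b)+T''(w)|\nabla w|^2$. If $k<w(x)<2k$, then $B_\rho(x)\subset\Omega\setminus L$ by Lemma 1, so $w$ is positive on this ball. The interior Harnack and gradient estimates give

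$$|\nabla w(x)|\le C\big(w(x)/\rho+G\rho\big)\le C\rho.$$

Thus $|\Delta W|\le C$, and the claim follows from (3.4).

Let $\Phi$ be the fundamental solution of $\Delta$. Put $\tilde F=F\chi_{B_{3s}}$ and $N=\operatorname{div}(\Phi*\tilde F)$. Then $\Delta N=\operatorname{div}F$ in $B_{3s}$, so $N$ is continuous there. Let $\Phi_\rho$ be the continuous function that equals $\Phi$ outside $B_\rho(0)$ and is constant inside. On $\bar B_s$,

$$N=(\Phi-\Phi_\rho)*\operatorname{div}F+\nabla\Phi_\rho*\tilde F.$$

The first term is $O(\delta)$, because $\|\Phi-\Phi_\rho\|_{L^1}\le C\rho^2$. For the second, use $|\nabla\Phi_\rho(x)|\le C|x|^{1-d}\chi_{\{|x|>\rho\}}$ and apply (3.5) on dyadic annuli. □

### 3.2 Bounded data

Let $z=w^*-W$ and $M=\|z\|_\infty+\delta$, so that $E(\mathcal A)\le CM$. By (2.1) and (3.4),

$$\Delta z=g\chi_{\mathcal A}-g\chi_{\mathcal A^*}+b+\operatorname{div}F\quad\text{in }\Omega.\tag{3.6}$$

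*Proof of Theorem 1(i)* In $\mathcal I$ we have $\Delta(w-w^*)=g\chi_{\mathcal A^*}-b\ge-\delta$, and $w-w^*\le\delta$ on $\partial\mathcal I$. Hence $w\le w^*+C\delta$, and

$$z\ge-C\delta\quad\text{in }\Omega.\tag{3.7}$$

For the upper bound, take $N$ from Lemma 2 on a fixed ball $B_{s_0}\supset\Omega$. Since $g\ge0$ on $\mathcal A$, equation (3.6) gives $\Delta(z-N)\ge-\delta$ in $\mathcal I^*$. Moreover, $z\le2k$ on $\Sigma$ and $z\le0$ on $\mathcal A^*$. Therefore $z\le C\delta+2\|N\|_\infty$, and

$$M\le C\delta+C\rho\,\Pi(s_0).\tag{3.8}$$

The bound $\Pi(s_0)\le C$ yields $M\le C\sqrt\delta$. □

### 3.3 Positive Lipschitz loads

We now show that, at each scale, $S$ has essentially no more volume than a layer of thickness $\rho$. The inclusion $S\subset\{w^*\le CM\}$ only suggests the thickness $\sqrt M$, which in (3.8) would produce a squared logarithm. An energy estimate removes this loss.

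*Proof of Theorem 1(ii)* On $Z=\mathcal A\cup S\cup\mathcal A^*$ we have $w^*\le CM$, and $M\le C\sqrt\delta$. If $\mathcal A^*=\emptyset$, this forces $\mathcal A=\emptyset$ for small $\delta$, and the error is zero.

Otherwise, fix $r_*>0$ such that the $10r_*$-neighborhood of $\mathcal A^*$ lies in $\Omega$, and $g$ is Lipschitz and at least $g_0>0$ there. For small $\delta$, the set $Z$ lies within distance $r_*$ of $\mathcal A^*$, and $\sqrt M\le r_*$. In Steps 1–3, all balls are centered at a point of $Z$, and $\sqrt M\le r\le r_*$.

*Step 1. Small gradients of the exact solution.* We recall the argument of [2] for

$$|B_{2r}\cap\mathcal I^*\cap\{|\nabla w^*|<\tau\}|\le C\tau r^{d-1},\qquad\tau>0.\tag{3.9}$$

Harnack's inequality gives $w^*\le Cr^2$ in $B_{4r}$. Hence $\int_{B_{3r}}|D^2w^*|^2\le Cr^d$ by the interior $H^2$ estimate. The continuous function $e=\partial_iw^*$ vanishes on $\mathcal A^*$ and solves $\Delta e=\partial_ig$ in $B_{3r}\cap\mathcal I^*$.

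Let $\eta$ be a cutoff function for $B_{2r}$ in $B_{3r}$. Test this equation with $\eta\max(-\tau,\min(e,\tau))\in H^1_0(B_{3r}\cap\mathcal I^*)$. The result is

$$\int_{B_{2r}\cap\mathcal I^*\cap\{|e|<\tau\}}|\nabla e|^2\le\tau\int\big(|\nabla\eta||\nabla e|+\eta|\nabla g|\big)\le C\tau r^{d-1}.$$

Sum over $i$ and use $d\,|D^2w^*|^2\ge g_0^2$ in $B_{2r}\cap\mathcal I^*$ to obtain (3.9).

*Step 2. The part of $\mathcal A\cup S$ in $\mathcal I^*$.* We have $z\ge0$ on $\mathcal A$ and $z\le0$ on $\mathcal A^*$. Thus $(g\chi_{\mathcal A}-g\chi_{\mathcal A^*})z\ge0$. Testing (3.6) with $\eta^2z$ and using (3.5), we find

$$\int_{B_{2r}}|\nabla z|^2\le C\big(\delta\mu(r)+M^2r^{d-2}\big).$$

Now $\nabla w^*=\nabla z+\nabla W$, where $\nabla W=0$ on $\mathcal A$ and $|\nabla W|\le|\nabla w|$ on $S$. By (3.5), the same bound therefore holds for the integral of $|\nabla w^*|^2$ over $B_{2r}\cap(\mathcal A\cup S)$. Chebyshev's inequality and (3.9) yield

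$$|B_{2r}\cap\mathcal I^*\cap(\mathcal A\cup S)|\le C\tau r^{d-1}+C\tau^{-2}\big(\delta\mu(r)+M^2r^{d-2}\big).\tag{3.10}$$

*Step 3. The part of $\mathcal I$ in $\mathcal A^*$.* Test (3.6) with a smooth cutoff function for $B_r$ in $B_{2r}$, and move all derivatives onto it. Since $\chi_{\mathcal A}-\chi_{\mathcal A^*}=\chi_{\mathcal A\cap\mathcal I^*}-\chi_{\mathcal A^*\cap\mathcal I}$, we get

$$g_0|B_r\cap\mathcal A^*\cap\mathcal I|\le G|B_{2r}\cap\mathcal A\cap\mathcal I^*|+CMr^{d-2}+C\rho r^{d-1}.\tag{3.11}$$

Choose $\tau=\Lambda\rho+(M^2/r)^{1/3}$ with $\Lambda\ge1$. Then $\tau^{-2}M^2/r\le\tau$. Also $M/r\le\tau$, because $M\le r^2$. So (3.10) and (3.11) give, with $C$ independent of $\Lambda$,

$$\big|B_r\cap\big(S\cup(\mathcal A\triangle\mathcal A^*)\big)\big|\le C\tau r^{d-1}+C\Lambda^{-2}\mu(r).\tag{3.12}$$

*Step 4. Absorption and summation.* We have $\mu(r)\le C\mu(r/2)\le C\sup_{x\in S}|S\cap B_r(x)|$. Fixing $\Lambda$ large, we can absorb the last term of (3.12) and obtain

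$$r^{1-d}\mu(r)\le C\rho+C(M^2/r)^{1/3},\qquad\sqrt M\le r\le r_*.\tag{3.13}$$

By doubling, this extends to $r\le4s_0$. For $r<\sqrt M$ we use $r^{1-d}\mu(r)\le Cr$. Summation over dyadic radii gives

$$\Pi(s_0)\le C\rho\log(1/\delta)+C\sqrt M.$$

By (3.8), $M\le C\delta\log(1/\delta)+C\sqrt{\delta M}$. Hence $M\le C\delta\log(1/\delta)$.

Finally, at $r=r_*$ we now have $\tau\le C\rho$. Cover $\mathcal A\triangle\mathcal A^*$ by a bounded number of balls of radius $r_*$ centered in it. Then (3.12) and (3.13) give $|\mathcal A\triangle\mathcal A^*|\le C\rho$. □

### 3.4 Regular contact sets

*Proof of Theorem 1(iii)* Let $m=\max_{\mathcal A}w^*$, with $m=0$ if $\mathcal A=\emptyset$. In $\mathcal I\cap\mathcal I^*$ we have $\Delta(w^*-w)=b$. On the boundary of this set, and on $\mathcal I\cap\mathcal A^*$, we have $w^*-w\le m+\delta$. Consequently

$$z\le m+C\delta\quad\text{in }\Omega.\tag{3.14}$$

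By (3.7), it suffices to show $m\le C\delta$.

Suppose $m>\delta$, and choose $x_0\in\mathcal A$ with $z(x_0)=w^*(x_0)=m$. By part (i), $m$ is small. By (H2), the set $\mathcal A^*$ contains a ball $B_{c_1\sqrt m}(x_1)$ with $|x_1-x_0|\le C_1\sqrt m$, where $0<c_1<C_1$ depend only on the data. Put $s=2C_1\sqrt m$. We may assume $s\ge\rho$ and $\bar B_s(x_1)\subset\Omega$.

Let $H$ be harmonic in the annulus between these two concentric balls, with value $0$ on the inner sphere and $1$ on the outer one. Then $H(x_0)\le1-c_2$ for a fixed $c_2>0$. Take $N$ from Lemma 2 on $B_s(x_1)$, so that $|N|\le C\delta+C\sqrt{\delta m}$.

In $D=B_s(x_1)\cap\mathcal I^*$ we have $\Delta(z-mH-N)\ge-\delta$. On $\partial D$ we have $z-mH\le C\delta$, by (3.14) and because $z\le0$ on $\mathcal A^*$. The maximum principle at $x_0$ gives

$$c_2m\le C\delta+C\sqrt{\delta m}.$$

Hence $m\le C\delta$. □

## 4 Sharpness

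In both examples $f=0$ and $\psi\ge0$. Thus $y^*=0$, $w^*=\psi$ and $E(\mathcal A)\ge\max_{\mathcal A}\psi$. The contact is degenerate, and by Theorem 1(iii) some degeneracy is necessary.

**Example 2** (Nested islands; proof of Theorem 2(a)) Let $\varsigma$ be smooth and nondecreasing, with $\varsigma=0$ on $[-\frac14,\frac14]$ and $\varsigma(t+1)=\varsigma(t)+1$. Take a smooth $\psi^\circ\ge0$ that is positive on $\Sigma$ and vanishes on a ball in $\Omega$. Inside that ball choose disjoint closed balls $\bar B_{r_n}(x_n)$. For integers $m_n\ge1$ put

$$\delta_n=\frac{r_n^2}{m_n^2},\qquad t_n(x)=m_n\Big(1-\frac{|x-x_n|}{r_n}\Big)^+,\qquad\psi=\psi^\circ+\sum_n\delta_n\varsigma(t_n).$$

The $n$th summand is smooth, is supported in $B_{r_n}(x_n)$, and is constant for $|x-x_n|\le r_n/(4m_n)$. Its Hessian is therefore bounded independently of $n$, and $\psi\in C^{1,1}(\bar\Omega)$.

Let $\mathcal A_n=\{x\in\bar B_{r_n}(x_n):\operatorname{dist}(t_n(x),\mathbb Z)\le\frac14\}$. On this set $\nabla\psi=0$ and $g=0$ a.e., so it is admissible. Its islands are the shells $\{j+\frac14<t_n<j+\frac34\}$, $0\le j<m_n$, and $b=0$ by the divergence theorem.

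The state is $u=j\delta_n$ on the $j$th shell and $u=0$ outside the ball. Thus $u\le\psi$, and $\psi-u$ takes the values $0$ and $\delta_n$ on $\partial\mathcal A_n$. Hence

$$R_\infty(\mathcal A_n)=\delta_n,\qquad E(\mathcal A_n)\ge\psi(x_n)=m_n\delta_n=r_n\sqrt{\delta_n}.$$

It remains to choose $m_n$ so large that $\omega(\delta_n)\le r_n\sqrt{\delta_n}/n$. □

**Example 3** (A row of hooks; proof of Theorem 2(b)) Identify $\mathbb R^2$ with $\mathbb C$, and consider the hook

$$K_0=\big([0,\tfrac12]\times\{0\}\big)\cup\big(\{0\}\times[0,\tfrac12]\big).$$

The singular profile $x_2^2/2$ has zero normal derivative on both arms, so a row of hooks does not disturb it. If the profile is shifted slightly in the $x_2$-direction, a flux passes through the row and is deflected sideways. The deflection is measured by an absolute constant $\gamma>0$, defined in Appendix B.1.

Fix a smooth nondecreasing $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Fix also $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. For $0<\varepsilon\le r\le\frac18$ put

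$$t(s)=\sigma\Big(\frac s\varepsilon\Big)-\sigma\Big(\frac sr-1\Big),\qquad h(s)=\frac\gamma{4\pi}\,\vartheta\Big(\frac sr\Big)\log\frac{s^2+r^2}{s^2+\varepsilon^2}.\tag{4.1}$$

Both functions are nonnegative and supported in $[-2r,2r]$. Moreover, $t\le1$ and $\|t\|_{C^\nu}+\|h\|_{C^\nu}\le C_\nu\varepsilon^{-\nu}$ for $\nu\ge1$. The following lemma is proved in Appendix B.

**Lemma 3** *Let $\Omega$ be a disc of radius $3$ containing $B_1(0)$, let $f=0$, and let $0<\ell\le\varepsilon^6$. Suppose that $\psi\in C^2(\bar\Omega)$ is nonnegative, subharmonic and positive on $\Sigma$, and that*

$$\psi(x)=\tfrac12\big(x_2+\ell\,t(x_1)\big)^2+\ell^2h(x_1)\qquad\text{for }|x_1|<3r.$$

*Then there is an admissible set $\mathcal A\ni0$ without islands such that $R_\infty(\mathcal A)\le C\ell^2$. The constant $C$ depends only on $\sigma$ and $\vartheta$.*

Choose disjoint intervals $[\xi_n-3r_n,\xi_n+3r_n]\subset(-1,1)$ with $r_n\le\frac18$. Take $0<\varepsilon_n\le r_n^2$ and $\ell_n=\varepsilon_n^{\nu+1}$, and let $t_n,h_n$ be the corresponding functions (4.1). Let $\beta\ge0$ be smooth and convex, with zero set $[-1,1]$. On $\Omega=B_3(0)$ define

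$$\psi(x)=\frac12\Big(x_2+\sum_n\ell_nt_n(x_1-\xi_n)\Big)^2+\sum_n\ell_n^2h_n(x_1-\xi_n)+\beta(x_1).$$

Both series have $C^\nu$ norm at most $C_\nu\sum_n\varepsilon_n$. If this sum is small, then $\psi\in C^\nu(\bar\Omega)$, $\Delta\psi\ge\frac12$, and $\psi>0$ on $\Sigma$.

Lemma 3, translated to $(\xi_n,0)$, provides sets $\mathcal A_n$ with $\delta_n\le C\ell_n^2$ and

$$E(\mathcal A_n)\ge\psi(\xi_n,0)=\frac\gamma{2\pi}\,\ell_n^2\log\frac{r_n}{\varepsilon_n}\ge\frac{\gamma}{4\pi(\nu+1)}\,\ell_n^2\log\frac1{\ell_n}.$$

By Theorem 1(i), $\delta_n>0$. Since $\delta\log(1/\delta)$ is increasing near $0$, the first assertion follows after discarding finitely many $n$.

For the second assertion take $\ell_n=\varepsilon_n^{n+5}$, $n\ge1$. Then $\psi\in C^\infty(\bar\Omega)$, and $E(\mathcal A_n)/\delta_n\ge c\log(r_n/\varepsilon_n)\to\infty$. □

## 5 Conclusion

The residual of [7] certifies a trial active set without any control of its geometry, provided it is measured in the maximum norm. No $L^p$ norm with finite $p$ has this property. This suggests keeping $J$ for computing sensitivities and using $R_\infty$ in the stopping test. Our results concern exact solutions of the trial problem. They do not include discretization errors, and they do not assert that the algorithm of [7] generates the sets in our examples. We have not determined whether the logarithm can be reduced for analytic data, and we have proved its necessity only for $d=2$.

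## Appendix A: Growth near the trial set

We prove Lemma 1. A point of $L$ nearest to a given point of $\bar\Omega\setminus L$ lies in $\bar{\mathcal I}$, and $w\le\delta$ there. So fix $x_0\in\bar{\mathcal I}$ with $w(x_0)\le\delta$, and write $B_r=B_r(x_0)$. It suffices to show that $\operatorname{dist}(x_0,\Sigma)\ge r_0$ and that

$$\omega(r):=\sup_{B_r\cap\mathcal I}w^+\le C(\delta+r^2)\qquad\text{for all }r>0.\tag{A.1}$$

Define $V=\min(\max(w,\delta),\psi_0)$ on $\mathcal I$, $V=\delta$ on $\mathcal A$, and $V=\psi_0$ outside $\Omega$. Then $V$ is continuous, belongs to $H^1_{\rm loc}(\mathbb R^d)$, and satisfies $V(x_0)=\delta$.

Put $\kappa=\delta+r^2$. Assume $2^{m+2}\kappa\le\psi_0$, where the integer $m\ge1$ will be fixed in Step 2. For $\kappa\le k\le\psi_0$ and $0<s<s'\le2r$, inequality (3.3) and $k\ge r^2$ give

$$\int_{B_s\cap\{V<k\}}|\nabla V|^2\le\frac{Ck^2}{(s'-s)^2}\,|B_{s'}\cap\{V<k\}|.\tag{A.2}$$

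*Step 1. Small values occupy a fixed fraction of $B_r$.* Set

$$k_j=2\kappa(1+2^{-j}),\qquad s_j=\tfrac r2(1+2^{-j}),\qquad a_j=r^{-d}|B_{s_j}\cap\{V<k_j\}|.$$

Let $\eta_j$ be a cutoff function for $B_{s_{j+1}}$ in $B_{(s_j+s_{j+1})/2}$. Apply the $W^{1,1}(\mathbb R^d)$ Sobolev inequality to $\eta_j(k_j-V)^+$. With the Cauchy–Schwarz inequality and (A.2), this gives

$$a_{j+1}\le(C4^ja_j)^{d/(d-1)}.$$

If $a_0$ were below a constant $c>0$ depending only on $C$ and $d$, then $a_j\to0$. This would give $V\ge2\kappa$ in $B_{r/2}$, contradicting $V(x_0)=\delta$. Hence $|B_r\cap\{V<4\kappa\}|\ge cr^d$.

*Step 2. Large values occupy a small fraction.* Let $\phi=\min\{m,(\log_2(V/4\kappa))^+\}$. Applying (A.2) at the levels $2^{i+2}\kappa$, $1\le i\le m$, we obtain $\int_{B_r}|\nabla\phi|^2\le Cmr^{d-2}$. By Step 1, $\phi$ vanishes on a fixed fraction of $B_r$. Poincaré's inequality gives $\int_{B_r}\phi^2\le Cmr^d$, and so

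$$|B_r\cap\{V\ge2^{m+2}\kappa\}|\le\frac Cm|B_r|.\tag{A.3}$$

Since $\Omega$ is Lipschitz, there is $0<\theta\le2^{-d-3}$ such that $|B_r(x)\setminus\Omega|\ge\theta|B_r|$ whenever $r\le1$ and $\operatorname{dist}(x,\Sigma)\le r/2$. Fix $m$ with $C/m<\theta$. Then fix $r_1,\delta_1\in(0,1)$ with $2^{m+2}(\delta_1+r_1^2)\le\psi_0$.

Because $V=\psi_0$ outside $\Omega$, estimate (A.3) with $r=r_1$ implies $\operatorname{dist}(x_0,\Sigma)>r_0:=r_1/2$.

*Step 3. Iteration in the radius.* Let $r\le r_0$. The function $(w-2^{m+2}\kappa)^+$ vanishes near $\partial\mathcal A$. Its extension by zero has Laplacian at least $-G$ in $\Omega$. The mean value inequality on the balls $B_{r/2}(x)$, $x\in B_{r/2}$, together with (A.3), gives

$$\omega(r/2)\le2^{m+2}\kappa+2^d\theta\,\omega(r)+Gr^2\le\tfrac18\omega(r)+C(\delta+r^2).$$

By the maximum principle $w\le C$ in $\mathcal I$, so (A.1) holds for $r\ge r_0$. Induction gives (A.1) for $r=2^{-j}r_0$, with a constant independent of $j$. Monotonicity of $\omega$ gives it for the remaining radii. □

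## Appendix B: The row of hooks

We prove Lemma 3, first for hooks of zero thickness and then for thin polygons. Tangential terms in the effective transmission conditions of a periodic layer are familiar; see, e.g., [4]. We need to know that one such coefficient is nonzero, and we need an error estimate in the maximum norm. Both are proved directly.

### B.1 The cell problem

Write $\zeta=\zeta_1+i\zeta_2$. The map $\zeta\mapsto e^{2\pi i\zeta}$ identifies the cylinder $\mathbb C/\mathbb Z$, with its two ends added, with the Riemann sphere. The complement of the arc $K_0$ in this sphere is simply connected. Let $q$ be harmonic there, with boundary values $\zeta_1$ on $K_0$. It is continuous and of class $H^1$ on the sphere, and $q>0$ off $K_0$.

Let $\Theta$ be holomorphic off $K_0$ with $\operatorname{Im}\Theta=-q$. Near each point of $K_0$, the domain consists of one or two sectors, and $\operatorname{Im}(\Theta+i\zeta)$ vanishes on their sides. A power map and Schwarz reflection show that $\Theta$ is bounded. If $\Theta_\pm$ denote its values at the two ends, then

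$$|\Theta(\zeta)-\Theta_\pm|\le Ce^{-2\pi|\zeta_2|}\qquad\text{for }\pm\zeta_2>0.\tag{B.1}$$

Define $\gamma=\operatorname{Im}(\Theta_+-\Theta_-)$. This is the value at the upper end of

$$q(\zeta_1,-\zeta_2)-q(\zeta_1,\zeta_2).$$

That function is harmonic in the upper hemisphere minus the vertical arm. It vanishes for $\zeta_2=0$. It is positive on the rest of the vertical arm, where $q=0$. The strong maximum principle gives $\gamma>0$.

### B.2 A uniform maximum estimate

For integers $j$ with $0\le j\ell\le2r$ put

$$K_j^\ell=\ell(K_0+j),\qquad Q_j=\ell\big((-\tfrac14,\tfrac34)\times(-1,1)+j\big),\qquad K=\bigcup_jK_j^\ell.$$

The cells $Q_j$ are disjoint and lie in $\{|x_1|<3r\}$. For $0\le a\le\ell/16$ let

$$\mathcal A_a=K+[-a,a]^2,\qquad\mathcal I_a=\Omega\setminus\mathcal A_a,\qquad X_a=\{\phi\in H^1(\mathcal I_a):\phi|_\Sigma=0\}.$$

For $a>0$ the set $\mathcal A_a$ is admissible, contains $0$ and has no islands.

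Each $Q_j\cap\mathcal I_a$ is a chain of five rectangles whose sides and successive overlaps are comparable to $\ell$. The scaled Poincaré and Sobolev–Poincaré inequalities therefore hold on it, uniformly in $a$. Choose $\eta_j\in C_c^\infty(Q_j)$, rescaled from one fixed function, with $\eta_j=1$ on $K_j^\ell+[-\ell/8,\ell/8]^2$. For $\phi\in X_a$, let $\bar\phi_j$ be its mean over $Q_j\cap\mathcal I_a$, and write

$$\phi=\phi^\circ+\sum_j\phi_j,\qquad\phi_j=\eta_j(\phi-\bar\phi_j).\tag{B.2}$$

Then $\phi^\circ$ is constant near each hook, so it extends to an element of $H_0^1(\Omega)$. Moreover,

$$\|\nabla\phi_j\|_{p}+\ell^{-1}\|\phi_j\|_{p}\le C\|\nabla\phi\|_{L^p(Q_j\cap\mathcal I_a)},\qquad p\in\{1,\tfrac32\}.\tag{B.3}$$

Apply the Sobolev inequality to $\phi^\circ$, and the scale invariant Sobolev–Poincaré inequality in each cell. Summing, we obtain

$$\|\phi\|_{L^6(\mathcal I_a)}\le C\|\nabla\phi\|_{L^{3/2}(\mathcal I_a)},\qquad\phi\in X_a.\tag{B.4}$$

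We use this through Stampacchia's truncation argument [8]. Let $D\subset\mathcal I_a$ be open and $e\in H^1(D)$. Suppose that for every $k\ge k_0$ the function $\phi=(e-k)^+\chi_D$ belongs to $X_a$ and satisfies $\|\nabla\phi\|_2^2\le P\|\nabla\phi\|_{3/2}$. With $D_k=\{x\in D:e>k\}$, Hölder's inequality and (B.4) give

$$(k'-k)|D_{k'}|^{1/6}\le CP|D_k|^{1/3}\qquad\text{for }k'>k\ge k_0.$$

Iteration yields

$$e\le k_0+CP|D|^{1/6}\quad\text{in }D.\tag{B.5}$$

### B.3 Hooks of zero thickness

Let $u\in X_0$ be the unique solution of

$$\int_{\mathcal I_0}\nabla u\cdot\nabla\phi=\mathcal B(\psi,\phi):=\int_{\mathcal I_0}\big(\nabla\psi\cdot\nabla\phi+\phi\Delta\psi\big),\qquad\phi\in X_0.$$

We claim that, uniformly in $\mathcal I_0$,

$$u(x)=\ell^2\mathcal L(|x|)+O(\ell^2),\qquad\mathcal L(s):=\frac\gamma{2\pi}\log\frac{s+r}{s+\varepsilon}.\tag{B.6}$$

*The approximate solution.* For $\pm x_2>0$ define

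$$\mathcal C(x)=\frac1{2\pi i}\int_{\mathbb R}\frac{t(s)}{s-x}\,ds,\qquad\mathcal E(x)=(\Theta_+-\Theta_-)\,\mathcal C(x)-\Theta_\pm t(x_1).$$

By the Plemelj formula, $\mathcal C$ jumps by $t$ across the real axis, so $\mathcal E$ is continuous. Two integrations by parts give $|\mathcal C'|\le C\|t''\|_\infty$ in $\Omega$. Hence $|\nabla\mathcal E|\le C\varepsilon^{-2}$. Define real functions $U,V$ by

$$U+iV=\ell^2\big[t(x_1)\Theta(x/\ell)+\mathcal E(x)\big].$$

The function $t$ vanishes near every hook of the periodic row that is not in $K$. Thus $U\in H^1(\mathcal I_0)$ and $V\in H^1(\Omega)\cap C(\bar\Omega)$.

We have $2\partial_{\bar x}(U+iV)=\ell^2t'(x_1)(\Theta(x/\ell)-\Theta_\pm)$. With $\nabla^\perp=(\partial_2,-\partial_1)$, estimate (B.1) gives

$$|\nabla U-\nabla^\perp V|\le C\ell^2\varepsilon^{-1}e^{-|x_2|/\ell}.\tag{B.7}$$

Next, $|\operatorname{Re}\mathcal C|\le\frac12$ because $0\le t\le1$, while

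$$-\operatorname{Im}\mathcal C(x)=\frac1{2\pi}\int t'(s)\log\frac1{|s-x|}\,ds=\frac1{2\pi}\log\frac{|x|+r}{|x|+\varepsilon}+O(1).$$

The last equality follows by scaling from $\int\sigma'(s)\log|s-x|\,ds=\log(1+|x|)+O(1)$. Since $\Theta$ is bounded, $U=\ell^2\mathcal L(|x|)+O(\ell^2)$. In particular, $U=O(\ell^2)$ on $\Sigma$.

*The defect.* Decompose $\phi\in X_0$ as in (B.2), and put $\tau_j=t(j\ell)$. Since $\phi^\circ\in H_0^1(\Omega)$,

$$\mathcal B(\psi,\phi^\circ)=0,\qquad\int\nabla^\perp V\cdot\nabla\phi^\circ=0.$$

On $Q_j$ write $\psi=\frac12x_2^2+\ell\tau_jx_2+\psi_j$. Then $|\nabla\psi_j|+|\Delta\psi_j|\le C\ell^2\varepsilon^{-2}$ there. Also,

$$\mathcal B(\tfrac12x_2^2,\phi_j)=\int\partial_2(x_2\phi_j)=0,$$

because almost every vertical line meets $K$ at most at $x_2=0$. Using (B.3), we find

$$\mathcal B(\psi,\phi_j)=\ell\tau_j\int\partial_2\phi_j+O\Big(\ell^2\varepsilon^{-2}\int_{Q_j}|\nabla\phi|\Big).\tag{B.8}$$

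On $K_j^\ell$, the function $V$ coincides with the Lipschitz function

$$V_j=-\ell\,t(x_1)(x_1-j\ell)+\ell^2\operatorname{Im}\mathcal E .$$

After multiplication by a cutoff function equal to $1$ on $\operatorname{supp}\eta_j$, the difference $V-V_j$ belongs to $H_0^1(Q_j\setminus K)$. Therefore $\int\nabla^\perp(V-V_j)\cdot\nabla\phi_j=0$. On $Q_j$ we have $\nabla^\perp V_j=(0,\ell\tau_j)+O(\ell^2\varepsilon^{-2})$. Thus $\int\nabla^\perp V\cdot\nabla\phi_j$ also has the expansion (B.8).

Subtracting, summing over $j$ and using (B.7), we arrive at

$$\Big|\int_{\mathcal I_0}\nabla(u-U)\cdot\nabla\phi\Big|\le C\ell^2\varepsilon^{-2}\int_{\mathcal I_0}e^{-|x_2|/\ell}|\nabla\phi|\le C\ell^{7/3}\varepsilon^{-2}\|\nabla\phi\|_{3/2}.$$

Since $\ell\le\varepsilon^6$, we may apply (B.5) to $\pm(u-U)$ with $D=\mathcal I_0$, and with $P$ and $k_0$ of order $\ell^2$. This proves (B.6).

The function $\mathcal L$ is nonincreasing, and $h(s)=\mathcal L(|s|)+O(1)$. Also $\psi\ge\ell^2h(x_1)$ throughout $\Omega$. On the closed cells, $|x_2|\le\ell\le\varepsilon$ implies $\mathcal L(|x|)=\mathcal L(|x_1|)+O(1)$ and $\psi=\ell^2h(x_1)+O(\ell^2)$. Hence $w=\psi-u$ satisfies

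$$w\ge-C\ell^2\ \text{ in }\mathcal I_0,\qquad|w|\le C\ell^2\ \text{ in each }\bar Q_j\setminus K.\tag{B.9}$$

### B.4 Thickening the hooks

Keep $\ell$ fixed. For $a>0$, let $u_a$ be the state of $\mathcal A_a$, and put $w_a=\psi-u_a$. By (B.4), the norms $\|u_a\|_{H^1(\mathcal I_a)}$ are bounded as $a\downarrow0$.

The domains $\mathcal I_a$ increase to $\mathcal I_0$, and every element of $X_0$ restricts to an element of $X_a$. So every weak limit of $u_a$ solves the problem defining $u$, and hence equals $u$. All these functions are harmonic, so $u_a\to u$ locally uniformly in $\mathcal I_0$.

Fix $a>0$ so small that $|w_a-w|\le\ell^2$ on every $\partial Q_j$. By the maximum principle, this also holds outside the cells.

Inside a cell, let $D=Q_j\cap\mathcal I_a$ and $\phi=(\pm w_a-k)^+\chi_D$. By (B.9), $\phi\in X_a$ for $k\ge C\ell^2$. Since $|g|\le C$ on $Q_j$, the weak equation and (B.4) give

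$$\|\nabla\phi\|_2^2\le C\|\phi\|_1\le C\ell^{5/3}\|\nabla\phi\|_{3/2}.$$

As $|D|^{1/6}\le C\ell^{1/3}$, estimate (B.5) yields $|w_a|\le C\ell^2$ in $D$.

Thus $w_a\ge-C\ell^2$ in $\mathcal I_a$ and $w_a\le C\ell^2$ on $\partial\mathcal A_a$. There are no islands, so $R_\infty(\mathcal A_a)\le C\ell^2$. This proves Lemma 3. □
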